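\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\bA{\mathbb{A}}
\def\bI{\mathbb{I}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\fS{\mathfrak{S}}
\def\kk{\mathbf{k}}
\def\eps{\varepsilon}
\def\wconv{\rightharpoonup}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}

\begin{document}
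\title[Inverse power method for dissipative photonic crystals]{Global Convergence of the Inverse Power Method for Dispersive and Dissipative Photonic Crystals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inverse power method on operator level for two-phase photonic crystals with a rational permittivity. For lossless TM modes, Altmann and Froidevaux proved that a subsequence of the iterates converges in $L^2$. We show that, for a minimal linearization and every non-zero starting vector, the whole sequence converges linearly in the energy norm to a non-trivial eigenfunction, and we determine the exact rate. We then include dissipation, which leads to eigenvalues accumulating at complex frequencies. For almost every shift, we prove that the method converges from every non-zero starting vector if and only if the shift lies in an explicit intersection of half-planes. The convergence is linear unless the limit comes from a Jordan chain. This result assumes a wave vector outside the dual lattice and simple poles, which are non-real or zero. It covers TM modes with any measurable inclusion. If the plasmon frequencies are simple and lie off the coordinate axes, then it also covers TE modes with a smooth, simply connected inclusion and the three-dimensional Maxwell equations with a smooth inclusion of positive curvature.
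\end{abstract}

\maketitle

{\tiny{\bf Key words.} nonlinear eigenvalue problem, photonic crystals, inverse power method, Drude-Lorentz model}\\
\indent
{\tiny{\bf AMS subject classifications.} {\bf 65N25}, {\bf 65J10}, {\bf 47A56}, {\bf 35Q61}}

\section{Introduction}
The band structure of a photonic crystal is determined by a family of Maxwell eigenvalue problems on a periodicity cell~\cite{Kuc01}. For metals and polaritonic materials, the permittivity is modeled by a rational function of the frequency. Its poles are real for lossless materials and complex for absorbing ones. Auxiliary variables turn the resulting nonlinear eigenvalue problem into a linear one~\cite{RF10,SB11,EKE12}, to which one may apply the inverse power method. The linearized operator, however, has no compact resolvent. Its eigenvalues accumulate at the poles and, for vector-valued fields, also at the \emph{plasmon frequencies}, where the permittivities of the two materials add up to zero.

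Power methods in Hilbert spaces were analyzed in~\cite{ESL95}. Inexact inverse iterations are treated in~\cite{RSZ11,Yse16} for eigenvalues at the lower end of the spectrum of a self-adjoint operator. For lossless TM modes, Altmann and Froidevaux~\cite[Th.~4.9]{AF19} proved a result for arbitrary starting vectors: a subsequence of the electric fields converges in $L^2$ to a solution of the nonlinear problem. Their proof gives no rate and does not exclude a vanishing limit. In the presence of dissipation, they pass to the real part of the permittivity and prove local convergence of Newton's method. For discretized absorbing crystals in three dimensions, local convergence of Newton-type iterations was recently shown in~\cite{JX26}.

More is known about the spectrum. For lossless TM modes, Engstr\"om, Langer, and Tretter~\cite{ELT17} showed that the eigenvalues approach a pole from the left only. With dissipation, Engstr\"om and Torshage~\cite{ET18} proved accumulation at the poles and completeness of the corresponding root vectors. Their theory applies to TM modes and requires a separation of the numerical range, which holds if the differential operator is sufficiently large. The essential spectrum of the three-dimensional problem is studied in~\cite{CDS12,FM22}. To our knowledge, no convergence result for arbitrary starting vectors is available in the dissipative case. \medskip

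In the first part of this paper, we return to the iteration of~\cite{AF19}. If the linearization is minimal, then the whole sequence converges in the energy norm, the limit is non-trivial, and the error is bounded from above and below by the same geometric sequence (Theorem~\ref{thm:lossless}). This follows rather quickly from the one-sided accumulation found in~\cite{ELT17}.

The second part contains the main result, Theorem~\ref{thm:main}. It concerns rational permittivities with simple poles, which are non-real or zero, and wave vectors outside the dual lattice. We treat TM modes with a measurable inclusion, TE modes with a smooth, simply connected inclusion, and three-dimensional crystals with a smooth inclusion of positive curvature. In the last two cases, the plasmon frequencies have to be simple and to lie off the coordinate axes. We show that the eigenvalues approach each accumulation point $p$ along a single, explicit direction $\theta_p$. For almost every shift $\sigma$, the inverse power method then converges from every non-zero starting vector if and only if
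\begin{equation}\label{eq:admissible}
 \real\big((\sigma-p)\,\overline{\theta_p}\big)>0\qquad\text{for all accumulation points }p .
\end{equation}
This condition means that the eigenvalues near $p$ are closer to the shift than $p$ itself. Since the operator is not normal, we also have to show that no vector is invisible to all eigenvalues. For this, we use Keldysh's Phragm\'en--Lindel\"of technique~\cite[Ch.~XI.9]{DS63}, \cite{Mar88}, based on new resolvent estimates near the poles and the plasmon frequencies. \medskip

Section~\ref{sect:prelim} introduces the eigenvalue problem and two tools from operator theory. The lossless case is the topic of Section~\ref{sect:lossless}. In Section~\ref{sect:abstract} we prove a convergence criterion for an abstract class of operators, which we apply to dissipative crystals in Section~\ref{sect:diss}. Finally, Section~\ref{sect:examples} evaluates condition~\eqref{eq:admissible} for the Drude-Lorentz model.

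\section{Preliminaries}\label{sect:prelim}
\subsection{General setting}
Let $\Omega=(0,1)^d$ and let $\Omega_2\subset\Omega$ be a measurable inclusion of positive measure with indicator function $\chi$. Given a constant $\alpha_1>0$ and a rational function $\eps_2$ with $\alpha_2:=\eps_2(\infty)>0$, we set
\[
 \eps(\omega):=\alpha_1(1-\chi)+\eps_2(\omega)\chi,\qquad \alpha:=\alpha_1(1-\chi)+\alpha_2\chi .
\]
The main example is the Drude-Lorentz model
\begin{equation}\label{eq:DL}
 \eps_2(\omega)=\alpha_2+\sum_{\ell=1}^L\frac{\xi_\ell^2}{\eta_\ell^2-\omega^2-i\gamma_\ell\omega}.
\end{equation}
We fix a wave vector $\kk\in\R^d$ and consider $\kk$-quasi-periodic fields. Multiplication by $e^{-i\kk\cdot x}$ leads to the periodic formulation used in~\cite{AF19}. We distinguish three settings for the electric field $u$:
\begin{itemize}
\item[(TM)] $d=2$, $u$ is scalar, and $\cC u=(\partial_2u,-\partial_1u)$;
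\item[(TE)] $d=2$, $u$ has two components, and $\cC u=\partial_1u_2-\partial_2u_1$;
\item[(3D)] $d=3$, $u$ has three components, and $\cC u=\nabla\times u$.
\end{itemize}
Let $\cE$ be the corresponding $L^2$-space of electric fields and $X:=\chi\cE$. The operator $\cC$ is closed on the space $V$ of quasi-periodic fields with square-integrable curl. With $\cA:=\cC^*\cC$, the eigenvalue problem asks for $\omega\in\C$ and $0\ne u\in V$ such that
\begin{equation}\label{eq:evp}
 \cT(\omega)u:=\cA u-\omega^2\eps(\omega)u=0\qquad\text{in }V^*.
\end{equation}
Inner products are linear in the first argument. We write $a\simeq b$ if $ca\le b\le Ca$ with positive constants $c$, $C$.

\subsection{Tools from operator theory}
By $\fS$ we denote the union of the Schatten classes $\fS_q$, $q\in\mathbb N$. This is a two-sided operator ideal. The following two results are classical.

\begin{lemma}[Growth of the resolvent]\label{lem:carleman}
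For $K\in\fS_q$ there exist radii $\rho_n\to\infty$ such that $I-\mu K$ is invertible for $|\mu|=\rho_n$ with $\|(I-\mu K)^{-1}\|\le\exp(\rho_n^{q+1})$.
\end{lemma}
\begin{proof}
The regularized determinant $\Delta(\mu)$ of $I-\mu K$ and the function $\Delta(\mu)(I-\mu K)^{-1}$ are entire and bounded by $C\exp(C|\mu|^q)$, see~\cite[Ch.~XI.9]{DS63}. By the minimum modulus theorem~\cite[Sect.~8.71]{Tit39}, we have $|\Delta(\mu)|\ge\exp(-|\mu|^{q+1/2})$ on arbitrarily large circles.
\end{proof}

\begin{lemma}[Meromorphic Fredholm theorem~\cite{GS71}]\label{lem:fredholm}
On a connected open set, consider the sum of a holomorphic function with Fredholm values and a meromorphic function with compact values and principal parts of finite rank. If this sum is invertible at one point, then it is invertible outside a discrete set and its inverse is meromorphic.
\end{lemma}

\section{The Inverse Power Method for the Lossless Model}\label{sect:lossless}
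In this section, we consider the setting of~\cite[Sect.~4]{AF19}, i.e., TM modes and the model~\eqref{eq:DL} with real parameters and $\gamma_\ell=0$. The wave vector is arbitrary, and the eigenvalue is $\lambda:=\omega^2$.

\subsection{Linearization}
\begin{assumption}[Minimality]\label{ass:minimal}
The numbers $\eta_\ell^2$ are distinct and $\xi_\ell\eta_\ell\neq0$ for all $\ell$.
\end{assumption}
For $z=[u;x_1;\dots;x_L]$ in $\cV:=V\times X^L$ and $\cH:=\cE\times X^L$, respectively, we define the quadratic forms
\[
 \mathfrak a(z,z):=\|\nabla u\|^2+\sum_{\ell=1}^L\|\xi_\ell\chi u-\eta_\ell x_\ell\|^2,\qquad
 \|z\|^2:=(\alpha u,u)+\sum_{\ell=1}^L\|x_\ell\|^2 .
\]
These are the forms of the linearization in~\cite{AF19}. For every $\beta>0$, the energy norm given by $\|z\|_\beta^2:=\mathfrak a(z,z)+\beta\|z\|^2$ is equivalent to the norm of $\cV$. Let $S\ge0$ be the self-adjoint operator in $\cH$ associated with $\mathfrak a$. Then $Sz=\lambda z$ reads
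\begin{equation}\label{eq:lin0}
 -\Delta u+\sum_{\ell=1}^L\xi_\ell(\xi_\ell\chi u-\eta_\ell x_\ell)=\lambda\alpha u,\qquad
 (\eta_\ell^2-\lambda)x_\ell=\xi_\ell\eta_\ell\chi u .
\end{equation}
If $\lambda$ is not a pole, then we can eliminate the $x_\ell$. This shows that $S-\lambda$ is invertible if and only if $-\Delta-\lambda\eps$ is. Further, an eigenvector of $S$ for such a $\lambda$ has a first component $u\ne0$, which solves~\eqref{eq:evp}.

The first claim of the following lemma expresses the one-sided accumulation known from~\cite{ELT17}. We include a short proof.

\begin{lemma}\label{lem:wellorder}
Given Assumption~\ref{ass:minimal}, every non-empty subset of $\spec S$ has a smallest element, and no pole $\eta_m^2$ is an eigenvalue of $S$.
\end{lemma}
\begin{proof}
For $a\in\R$ choose $b>a$ such that $(a,b]$ contains no pole. On this interval, the derivative of $\lambda\eps$ with respect to $\lambda$ is at least $\min\{\alpha_1,\alpha_2\}$. Hence, the $n$th eigenvalue $\nu_n(\lambda)$ of $-\Delta-\lambda\eps$ in $L^2(\Omega)$ is strictly decreasing. It vanishes at most once in $(a,b]$, and not at all if $\nu_n(b)>0$. The latter holds for all large $n$. Thus, $(a,b]\cap\spec S$ is finite. Since $S\ge0$, the spectrum contains no infinite decreasing sequence, which is the first claim.

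Now let~\eqref{eq:lin0} hold with $\lambda=\eta_m^2$. Then $\chi u=0$ and $x_\ell=0$ for $\ell\ne m$, such that $-\Delta u-\lambda\alpha_1u=\xi_m\eta_mx_m$. In particular, $u\in H^2$. The first and second derivatives of $u$ vanish almost everywhere on the zero set of $u$, which contains $\Omega_2$. This gives $x_m=0$. As a result, $u$ is a finite Fourier sum vanishing on a set of positive measure, and so $u=0$.
\end{proof}

\subsection{Convergence of the inverse power method}
Given $\beta>0$ and $0\ne z^0\in\cV$, the iteration of~\cite{AF19} is
\begin{equation}\label{eq:iter0}
 (S+\beta)z^j=\mu^{j-1}\frac{z^{j-1}}{\|z^{j-1}\|},\qquad \mu^j:=\frac{\|z^j\|_\beta^2}{\|z^j\|^2},\qquad \lambda^j:=\mu^j-\beta .
\end{equation}
By Lemma~\ref{lem:wellorder}, every point of $\spec S$ is the left end of a gap. Hence, the spectrum is countable and we have an orthogonal expansion $z^0=\sum_\lambda z_\lambda$ with $Sz_\lambda=\lambda z_\lambda$. Among the $\lambda$ with $z_\lambda\ne0$ there is a smallest one, $\lambda^\star$, and, unless $z^0$ is an eigenvector, a second smallest one, $\lambda'$. We set $\kappa:=(\lambda^\star+\beta)/(\lambda'+\beta)<1$, and $\kappa:=0$ if $z^0$ is an eigenvector.

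\begin{theorem}\label{thm:lossless}
Given Assumption~\ref{ass:minimal}, $\beta>0$, and any $0\neq z^0\in\cV$, the iterates of~\eqref{eq:iter0} satisfy
\[
 \|z^j-z^\star\|_\cV\simeq\kappa^j,\qquad \lambda^j-\lambda^\star\simeq\kappa^{2j},\qquad j\ge1,
\]
with $z^\star:=z_{\lambda^\star}/\|z_{\lambda^\star}\|$ and constants independent of $j$. The number $\lambda^\star$ is not a pole, and the first component $u^\star$ of $z^\star$ is a non-zero solution of~\eqref{eq:evp} with $\omega^2=\lambda^\star$.
\end{theorem}
\begin{proof}
The last claim follows from Lemma~\ref{lem:wellorder}. The case $\kappa=0$ is trivial. Otherwise, set $\mu^\star:=\lambda^\star+\beta$ and $y^j:=\sum_\lambda(\mu^\star/(\lambda+\beta))^jz_\lambda$. By induction, $z^j=\mu^{j-1}y^j/(\mu^\star\|y^{j-1}\|)$. Orthogonality yields $\|y^j-z_{\lambda^\star}\|_\beta\le\kappa^j\|z^0\|_\beta$, $\|y^j\|=\|z_{\lambda^\star}\|+\cO(\kappa^{2j})$, and
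\[
 \lambda^j-\lambda^\star=\frac1{\|y^j\|^2}\sum_{\lambda\ge\lambda'}(\lambda-\lambda^\star)\Big(\frac{\mu^\star}{\lambda+\beta}\Big)^{2j}\|z_\lambda\|^2\simeq\kappa^{2j}.
\]
Together, these estimates give $\|z^j-z^\star\|_\beta\le C\kappa^j$. The lower bound holds because the $\lambda'$-component of $z^j-z^\star$ has norm at least $c\kappa^j$.
\end{proof}

\begin{remark}
Some form of minimality is necessary. If $\eta_1=\eta_2$, then a starting vector with $\xi_1x_1+\xi_2x_2=0$ and all other components zero is an eigenvector of $S$, and all iterates have the first component $u^j=0$. Such terms should be merged before the linearization.
\end{remark}

\section{The Inverse Power Method with Accumulating Eigenvalues}\label{sect:abstract}
With dissipation, no orthogonal expansion is available. In this section, we identify properties of the resolvent which replace it.

\subsection{Assumptions and a completeness result}
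Let $S$ be a closed operator in a Hilbert space $\cH$. We equip its domain $\cV$ with the graph norm and write $R(\omega):=(S-\omega)^{-1}$.

\begin{assumption}[Resolvent]\label{ass:abstract}
There exist a finite set $\Sigma\subset\spec S$, which contains no eigenvalue, and directions $\theta_p\in\C\setminus\{0\}$, $p\in\Sigma$, with the following properties.
\begin{itemize}
\item[(A1)] The resolvent is meromorphic on $\C\setminus\Sigma$.
\item[(A2)] For $p\in\Sigma$ and $\vartheta>0$, the resolvent exists with $\|R(\omega)\|\le C_\vartheta|\omega-p|^{-3}$ for all $\omega\neq p$ sufficiently close to $p$ with $|\arg((\omega-p)/\theta_p)|\ge\vartheta$.
\item[(A3)] The resolvent exists with $\|R(\omega)\|\le C/|\imag\omega|$ if $|\imag\omega|$ is large.
\item[(A4)] There are $\tau\notin\spec S$ and a polynomial $Q\ne0$ with $Q(R(\tau))\in\fS$.
\end{itemize}
\end{assumption}
By (A1), the eigenvalues of $S$ are the poles of $R$. They may have infinite multiplicity. We denote the Riesz projection of an eigenvalue $\omega$ by $\Pi_\omega$ and recall that $R(\cdot)f$ is holomorphic at $\omega$ if $\Pi_\omega f=0$.

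\begin{lemma}\label{lem:PL}
Given Assumption~\ref{ass:abstract}, the following holds for all $f\in\cH$.
\begin{itemize}
\item[(i)] If $R(\cdot)f$ extends holomorphically to a punctured neighborhood of $p\in\Sigma$, then it extends holomorphically to $p$.
\item[(ii)] If $\Pi_\omega f=0$ for all eigenvalues $\omega$, then $f=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider $p\in\Sigma\cup\{\infty\}$ with the local coordinate $t=\omega-p$ or $t=1/\omega$, respectively. Assume that $g:=R(\cdot)f$ is holomorphic for $0<|t|\le r$. We first show that $t^3g$ is bounded.

Set $w:=1/(\omega-\tau)$. After multiplying $Q$ by a linear factor, we may assume that $Q(w)$ vanishes at $t=0$, say of order $n_1$. Let $K:=Q(R(\tau))\in\fS_q$ and $Q_1(a,w):=(Q(a)-Q(w))/(a-w)$. Whenever $K-Q(w)$ is invertible, we have
\[
 R(\omega)=-w\,R(\tau)\,Q_1(R(\tau),w)\,(K-Q(w))^{-1}.
\]
Near $t=0$, the level sets $|Q(w)|=1/\rho_n$ are Jordan curves $\Gamma_n$, which surround $0$ and on which $|t|^{n_1}\simeq1/\rho_n$. Thus, Lemma~\ref{lem:carleman} provides an exponent $e>0$ such that $\|g\|\le\exp(|t|^{-e})$ on $\Gamma_n$ for large $n$.

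By (A2) or (A3), the function $t^3g$ is bounded on all but finitely many rays. We use such rays to divide the disk $|t|\le r$ into finitely many sectors of opening less than $\pi/(e+1)$. In one of them, with bisector $t_0$, $|t_0|=1$, consider
\[
 t^3g\,\exp\big(-\delta\,(t/t_0)^{-e-1}\big),\qquad\delta>0 .
\]
On the two rays and the outer arc, this function is bounded independently of $\delta$. On the part of $\Gamma_n$ within the sector, it tends to zero uniformly as $n\to\infty$. The maximum principle and the limit $\delta\to0$ show that $t^3g$ is bounded. Hence, $g$ has at most a pole at $p$.

For (i), assume that $g$ has a pole of order $n\ge1$ with leading coefficient $v\neq0$. From $(S-\omega)g=f$ we get $(S-p)(t^ng)=t^nf+t^{n+1}g\to0$ as $t\to0$. Since $S$ is closed, this implies $Sv=pv$. But $p$ is not an eigenvalue.

In case (ii), $g$ is entire by (i) and has at most a pole at infinity. Thus, $g$ is a polynomial. By (A3), it vanishes identically, and so $f=0$.
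\end{proof}

\subsection{A convergence criterion}
For a shift $\sigma\notin\spec S$ and $z^0\in\cH$ with $\|z^0\|=1$, we consider the iteration
\begin{equation}\label{eq:iter}
 (S-\sigma)w^j=z^{j-1},\qquad z^j:=c^j w^j,\qquad \omega^j:=\sigma+\frac{(z^{j-1},w^j)}{\|w^j\|^2}.
\end{equation}
The scalar $c^j$ is chosen such that $\|z^j\|=1$ and $(z^j,z^{j-1})\ge0$. Note that $\omega^j$ is the Rayleigh quotient of $z^j$. For the operator of Section~\ref{sect:lossless} and $\sigma=-\beta$, we recover the normalized iterates of~\eqref{eq:iter0}.

We call a shift $\sigma\notin\spec S$ \emph{separating} if no two distinct eigenvalues have the same distance from $\sigma$. Since the spectrum is countable, this excludes only a subset of countably many lines. We call a shift \emph{admissible} if it satisfies~\eqref{eq:admissible} for all $p\in\Sigma$.

\begin{theorem}\label{thm:abstract}
Given Assumption~\ref{ass:abstract}, let $\sigma$ be separating.
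\begin{itemize}
\item[(a)] Let $\sigma$ be admissible and $\|z^0\|=1$. Among the eigenvalues with $\Pi_\omega z^0\ne0$ there is one closest to $\sigma$, denoted by $\omega^\star$. If there are others, then there is a second closest one, $\omega'$, and we set $\kappa:=|\omega^\star-\sigma|/|\omega'-\sigma|<1$. Otherwise, we set $\kappa:=0$. The iterates satisfy $z^j\to z^\star$ in $\cV$ and $\omega^j\to\omega^\star$ with $Sz^\star=\omega^\star z^\star$ and $\|z^\star\|=1$. If $\Pi_{\omega^\star}z^0$ is an eigenvector, e.g., if $\omega^\star$ is semisimple, then
\[
 \lim_{j\to\infty}\|z^j-z^\star\|_\cV^{1/j}=\kappa,\qquad \limsup_{j\to\infty}|\omega^j-\omega^\star|^{1/j}\le\kappa .
\]
Otherwise, both errors are $\cO(1/j)$.
\item[(b)] If $\real((\sigma-p)\overline{\theta_p})<0$ for some $p\in\Sigma$, then there is a starting vector in $\cV$ with $z^j\wconv0$ in $\cH$. In particular, no subsequence converges in $\cH$.
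\end{itemize}
\end{theorem}
\begin{proof}
By (A2), eigenvalues $\omega\to p\in\Sigma$ satisfy $\arg((\omega-p)/\theta_p)\to0$. Moreover,
\begin{equation}\label{eq:dist}
 |\omega-\sigma|^2-|p-\sigma|^2=-2\real\big((\sigma-p)\overline{(\omega-p)}\big)+|\omega-p|^2 .
\end{equation}

We start with (a). Due to~\eqref{eq:dist}, all eigenvalues near a point $p\in\Sigma$ are closer to $\sigma$ than $p$. Hence, there is no infinite sequence of eigenvalues with strictly decreasing distance from $\sigma$. Indeed, such a sequence would accumulate at a point of $\Sigma$ which is closer to $\sigma$ than all of its members. Thus, every non-empty set of eigenvalues has a closest element, and this element is unique since $\sigma$ is separating. Together with Lemma~\ref{lem:PL}(ii), this proves the existence of $\omega^\star$ and $\omega'$.

Write $R:=R(\sigma)$ and $\Pi:=\Pi_{\omega^\star}$, and set $f:=z^0-\Pi z^0$. In the disk $|\omega-\sigma|<|\omega'-\sigma|$, the function $R(\cdot)f$ is holomorphic at all eigenvalues. By Lemma~\ref{lem:PL}(i), it is holomorphic in the whole disk. Its Taylor coefficients at $\sigma$ are the vectors $R^{j+1}f$. Cauchy's estimate therefore gives
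\[
 \|(\omega^\star-\sigma)^jR^jf\|=\cO(\hat\kappa^j)\qquad\text{for every }\hat\kappa\in(\kappa,1).
\]
If $\omega'$ does not exist, then $f=0$ by Lemma~\ref{lem:PL}(ii) and this estimate is trivial.

On $\ran\Pi$ we have $(\omega^\star-\sigma)R=I+D$ with the nilpotent operator $D=-(S-\omega^\star)R$. Let $\nu\ge0$ be maximal with $v:=D^\nu\Pi z^0\ne0$. Then $v$ is an eigenvector, and $\nu=0$ if and only if $\Pi z^0$ is an eigenvector. For $j\ge\nu$, the binomial formula yields
\[
 y^j:=\binom j\nu^{-1}(\omega^\star-\sigma)^jR^jz^0
 =v+\sum_{i<\nu}\binom ji\binom j\nu^{-1}D^i\Pi z^0+\cO(\hat\kappa^j).
\]
The coefficients in the sum are rational functions of $j$, which vanish at infinity. Hence, $y^j\to v$, and $\|y^j-y^{j-1}\|$ is $\cO(\hat\kappa^j)$ for $\nu=0$ and $\cO(j^{-2})$ for $\nu\geq1$. By the choice of $c^j$, the iterate $z^j$ is a multiple of $y^j$ of norm one with minimal distance from $z^{j-1}$. Thus,
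\[
 \|z^j-z^{j-1}\|\le\Big\|\frac{y^j}{\|y^j\|}-\frac{y^{j-1}}{\|y^{j-1}\|}\Big\|\le C\,\|y^j-y^{j-1}\|.
\]
Summation shows that $z^j$ converges in $\cH$ to a multiple $z^\star$ of $v$, with an error $\cO(\hat\kappa^j)$ or $\cO(1/j)$, respectively. Since $R\colon\cH\to\cV$ is bounded, $w^j$ converges to $z^\star/(\omega^\star-\sigma)$ in $\cV$ at the same rate. This rate carries over to $c^j=(z^j,w^j)/\|w^j\|^2$, to $\omega^j$, and to $z^j=c^jw^j$ in $\cV$.

For the lower bound, let $\nu=0$ and $\kappa>0$. Then $\|R^jz^0\|\le C|\omega^\star-\sigma|^{-j}$. On the other hand, $\|R^j\Pi_{\omega'}z^0\|\ge c|\omega'-\sigma|^{-j}$. This follows by applying the highest power of $S-\omega'$ which does not annihilate $\Pi_{\omega'}z^0$. As $\Pi_{\omega'}z^\star=0$, we obtain $\|z^j-z^\star\|\ge c\|\Pi_{\omega'}z^j\|\ge c\kappa^j$.

We turn to (b). If $p$ were isolated in $\spec S$, then its Riesz projection would vanish by Lemma~\ref{lem:PL}(i), which is impossible. Hence, there are eigenvalues $\omega_n\to p$. By~\eqref{eq:dist}, we may choose them such that $|\omega_n-\sigma|$ is strictly decreasing. Let $v_n$ be corresponding eigenvectors of norm one, and let $z^0$ be the normalization of $\sum_n2^{-n}v_n\in\cV$. Applying $\Pi_{\omega_{n+1}}$ to $R^jz^0$, we get
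\[
 \|\Pi_{\omega_n}z^j\|=\frac{\|R^j\Pi_{\omega_n}z^0\|}{\|R^jz^0\|}\le C_n\Big|\frac{\omega_{n+1}-\sigma}{\omega_n-\sigma}\Big|^j\to0\qquad\text{as }j\to\infty .
\]
For all other eigenvalues, $\Pi_\omega z^j=0$. Thus, every weak accumulation point of $(z^j)$ vanishes by Lemma~\ref{lem:PL}(ii).
\end{proof}

\begin{remark}
The restriction to separating shifts is needed in (a). If two eigenvalues have the same distance from $\sigma$, then the iteration does not converge when started from the sum of two corresponding eigenvectors.
\end{remark}

\section{The Inverse Power Method for Dissipative Crystals}\label{sect:diss}
In this section, we verify Assumption~\ref{ass:abstract} for a linearization of~\eqref{eq:evp} in the three settings (TM), (TE), and (3D).

\subsection{Model and linearization}
\begin{assumption}[Geometry]\label{ass:geo}
The wave vector satisfies $\kk\notin2\pi\Z^d$. In the settings (TE) and (3D), $\Omega_2$ is a domain with $\overline{\Omega_2}\subset\Omega$ and a connected $C^\infty$-boundary $\Gamma$. In the setting (3D), $\Omega_2$ is in addition convex with positive principal curvatures.
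\end{assumption}

\begin{assumption}[Material]\label{ass:mat}
The permittivity has the form
\[
 \eps_2(\omega)=\alpha_2-\frac{c_0}{\omega}+\sum_{m=1}^M\frac{c_m}{p_m-\omega}
\]
with $M\ge1$, $c_0\in\C$, $c_1,\dots,c_M\in\C\setminus\{0\}$, and distinct poles $p_m\notin\R$. In the settings (TE) and (3D), all \emph{plasmon frequencies}, i.e., all solutions of $\eps_2(p)=-\alpha_1$, satisfy $\eps_2'(p)\ne0$ and $p^2\notin\R$.
\end{assumption}

Let $\Sigma$ consist of $p_1,\dots,p_M$ and, in the settings (TE) and (3D), of the plasmon frequencies. We define the directions
\begin{equation}\label{eq:theta}
 \theta_p:=\begin{cases}
 -c_m\,p^2&\text{for }p=p_m,\\
 -p^2/\eps_2'(p)&\text{for a plasmon frequency in the setting (TE)},\\
 -1/\eps_2'(p)&\text{for a plasmon frequency in the setting (3D)}.
 \end{cases}
\end{equation}

The magnetic field $h$ belongs to $\cM:=\ran\cC$. This space is closed, and $\cC^*$ is injective on it. From now on, we regard $\cC$ as a map into $\cM$ and set
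\[
 \cH:=\cE\times\cM\times X^M,\qquad \cV:=V\times\dom\cC^*\times X^M .
\]
For $z=[u;h;x]$ we use the norm $\|z\|^2:=(\alpha u,u)+\|h\|^2+\sum_m\|x_m\|^2$ and the operators
\[
 \bA z:=\begin{bmatrix}\cC^*h+c_0\chi u\\ \cC u\\ (p_mx_m-\chi u)_{m=1}^M\end{bmatrix},\qquad
 \bI z:=\begin{bmatrix}\alpha u+\sum_mc_mx_m\\ h\\ x\end{bmatrix}.
\]
The operator $\bI$ is bounded and invertible on $\cH$, and we set $S:=\bI^{-1}\bA$ with domain $\cV$.

For $\omega\notin\{0,p_1,\dots,p_M\}$, the equation $(\bA-\omega\bI)z=[f;g;y]$ is equivalent to
\begin{equation}\label{eq:schur}
 \cT(\omega)u=\omega f+\cC^*g+\sum_{m=1}^M\frac{\omega^2c_my_m}{p_m-\omega},\qquad
 h=\frac{\cC u-g}{\omega},\qquad x_m=\frac{\chi u+y_m}{p_m-\omega}.
\end{equation}
Every element of $V^*$ occurs as a right-hand side in the first equation. Hence, $S-\omega$ is invertible for such $\omega$ if and only if $\cT(\omega)\colon V\to V^*$ is. In particular, each step of~\eqref{eq:iter} requires a single solve with $\cT(\sigma)$, provided $\sigma\ne0$.

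If $Sz=\omega z$ with $z\ne0$ and $\omega\notin\{p_1,\dots,p_M\}$, then $x_m=\chi u/(p_m-\omega)$, $\cC u=\omega h$, and $\cC^*h=\omega\eps(\omega)u$. Consequently,
\begin{equation}\label{eq:nontrivial}
 u\ne0\qquad\text{and}\qquad\cT(\omega)u=0 .
\end{equation}

\subsection{Reduction to the inclusion}
Let $P$ be the orthogonal projection of $\cE$ onto $\ker\cC$ and $\cE_\perp:=(I-P)\cE$. A Fourier expansion shows that $P=0$ in the setting (TM). In the other two settings, $\ker\cC$ consists of the gradients of quasi-periodic $H^1$-functions. The restriction $\cA_\perp$ of $\cA$ to $\cE_\perp$ acts as $-\Delta$ and has the positive eigenvalues $|\kk+2\pi n|^2$, $n\in\Z^d$. Thus, $\cA_\perp^{-1/2}\in\fS$. We introduce
\[
 N:=\chi P\colon X\to X,\qquad J:=\cA_\perp^{-1/2}(I-P)\colon X\to\cE_\perp,\qquad W(s):=s\cA_\perp(\cA_\perp-s)^{-1}.
\]
Note that $N$ is self-adjoint and non-negative, and $J\in\fS$. With $G(s):=(\cA-s)^{-1}$ we have $s\chi G(s)=-N+J^*W(s)J$ on $X$. Further, we set
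\[
 s:=\alpha_1\omega^2,\qquad \zeta:=\frac{\alpha_1}{\alpha_1-\eps_2(\omega)},\qquad F(\omega):=N-\zeta-J^*W(s)J .
\]
Then $\cT(\omega)=\cA-s+(s/\zeta)\chi$ and $F(\omega)=-(\zeta+s\chi G(s))$ on $X$. Let $s\notin\spec\cA\cup\{0\}$ and $\zeta\notin\{0,\infty\}$. By the Woodbury formula, $\cT(\omega)$ is invertible if and only if $F(\omega)$ is, and
\begin{equation}\label{eq:woodbury}
 \cT(\omega)^{-1}=G(s)+s\,G(s)F(\omega)^{-1}\chi G(s).
\end{equation}

In the settings (TE) and (3D), we use the orthogonal decomposition $X=X_0\oplus X_1\oplus X_\Gamma$ of Friedman and Pasciak~\cite{FP84}. Here, $X_1:=\nabla H_0^1(\Omega_2)$, the space $X_\Gamma$ consists of the gradients of harmonic functions in $H^1(\Omega_2)$, and $X_0$ is the orthogonal complement of $\nabla H^1(\Omega_2)$. We have $P=0$ on $X_0$ and $P=I$ on $X_1$. Hence, $N$ leaves the three spaces invariant, with $N=0$ on $X_0$ and $N=I$, $J=0$ on $X_1$. In the setting (TM), we put $X_0:=X$ and $X_1=X_\Gamma:=\{0\}$. In all cases, $X_0$ has infinite dimension.

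For $x=\nabla\varphi\in X_\Gamma$, we normalize $\varphi$ to have mean zero on $\Gamma$ and write $|x|_t:=\|\varphi\|_{H^t(\Gamma)}$. Then $\|x\|\simeq|x|_{1/2}$. Part (iii) of the next lemma reflects the known sign of the Neumann--Poincar\'e eigenvalues of a strictly convex body, cf.~\cite{MR20}.

\begin{lemma}\label{lem:N}
Given Assumption~\ref{ass:geo}, the restriction of $N_0:=N-\frac12$ to $X_\Gamma$ belongs to $\fS$. Moreover, all $x\in X_\Gamma$ satisfy
\begin{itemize}
\item[(i)] $\|Jx\|\simeq|x|_{-1/2}$,
\item[(ii)] $(|N_0|x,x)\le C|x|_{-3/2}^2$ in the setting {\rm(TE)},
\item[(iii)] $c|x|_0^2\le-(N_0x,x)+C|x|_{-1/2}^2$ in the setting {\rm(3D)}.
\end{itemize}
\end{lemma}
\begin{proof}
The norm $\|Jx\|$ is the supremum of $|(x,v)|$ over all $v\in V\cap\cE_\perp$ with $\|\cC v\|\le1$. These fields are divergence-free and satisfy $\|\cC v\|\simeq\|v\|_{H^1}$. Thus, $(x,v)=\int_\Gamma\varphi\,\overline{v\cdot\mathbf n}$, and the trace theorem gives the upper bound in (i). Conversely, let $\psi\in H^{1/2}(\Gamma)$ have mean zero. On a bounded Lipschitz domain, $H^{1/2}$-boundary data with zero flux have a divergence-free $H^1$-extension, which depends continuously on the data~\cite[Lem.~I.2.2]{GR86}. We apply this in $\Omega_2$ and in $\Omega\setminus\overline{\Omega_2}$ and obtain a divergence-free $v\in H_0^1(\Omega)^d$ with $v=\psi\mathbf n$ on $\Gamma$ and $\|v\|_{H^1}\le C\|\psi\|_{H^{1/2}(\Gamma)}$. This yields the lower bound.

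Let $\Lambda_2$ and $\Lambda_1$ be the non-negative Dirichlet-to-Neumann operators of the Laplacian in $\Omega_2$ and in its quasi-periodic exterior, respectively. Both are elliptic pseudodifferential operators of order one on $\Gamma$, whose full symbols depend on the local geometry only~\cite{LU89}. For $d=2$, both equal $(-\Delta_\Gamma)^{1/2}$ up to smoothing operators~\cite{Edw93,GPPS14}. For $d=3$, we have $\Lambda_1=(-\Delta_\Gamma)^{1/2}+B_1$ and $\Lambda_2=(-\Delta_\Gamma)^{1/2}-B_2$, where $B_1$ and $B_2$ have order zero and the same principal symbol
\[
 b(\xi)=\tfrac12\big(\operatorname{tr}\mathrm{II}-\mathrm{II}(\xi,\xi)/|\xi|^2\big),
\]
see~\cite[Ch.~12, App.~C]{Tay96}. Here, $\mathrm{II}$ is the second fundamental form of $\Gamma$. It is positive definite by assumption, such that $b>0$. Since $\kk\notin2\pi\Z^d$, the sum $\Lambda_1+\Lambda_2$ is invertible.

The projection $Px$ is the gradient of a function which is harmonic on both sides of $\Gamma$ and has the trace $(\Lambda_1+\Lambda_2)^{-1}\Lambda_2\varphi$. Hence, up to constants, $N_0$ acts on the trace of $\varphi$ as
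\[
 \tfrac12(\Lambda_1+\Lambda_2)^{-1}(\Lambda_2-\Lambda_1).
\]
This operator has order at most $-1$ and thus belongs to $\fS$. For $d=3$, the form $(N_0x,x)$ is represented on $L^2(\Gamma)$ by $\frac12\Lambda_2(\Lambda_1+\Lambda_2)^{-1}(\Lambda_2-\Lambda_1)$. Its principal symbol is $-b/2$, and (iii) is G\aa{}rding's inequality.

For $d=2$, let $B$ be the positive operator on $X_\Gamma$ which acts on traces as $\Lambda_2^{-1}$. It satisfies $\|B^tx\|\simeq|x|_{1/2-t}$. Since $N_0$ is smoothing, we have $N_0^2\le CB^8$. The operator monotonicity of the square root gives $|N_0|\le CB^4$, which is (ii).
\end{proof}

As a consequence, the essential spectrum of $N$ is contained in $\{0,\frac12,1\}$, the point $0$ is isolated in $\spec N$, and $N(N-\frac12)(N-1)\in\fS$.

\subsection{Resolvent estimates}
The points of $\Sigma$ are characterized by $\zeta(p)=0$ for the poles and by $\zeta(p)=\frac12$ for the plasmon frequencies. The following lemma shows that the eigenvalues can approach them in the direction $\theta_p$ only.

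\begin{lemma}\label{lem:sector}
Given Assumptions~\ref{ass:geo} and~\ref{ass:mat}, let $p\in\Sigma$ and $\vartheta>0$. Then $F(\omega)$ is invertible with $\|F(\omega)^{-1}\|\le C_\vartheta|\omega-p|^{-1}$ for all $\omega\ne p$ sufficiently close to $p$ with $|\arg((\omega-p)/\theta_p)|\ge\vartheta$.
\end{lemma}
\begin{proof}
We write $N_p:=N-\zeta(p)$, $\delta:=\zeta(\omega)-\zeta(p)$, and $s_0:=\alpha_1p^2\notin[0,\infty)$. We set $a:=1$ if $p$ is a plasmon frequency in the setting (3D), and $a:=s_0$ otherwise. The derivative $\zeta'(p)$ equals $\alpha_1/c_m$ at a pole and $\eps_2'(p)/(4\alpha_1)$ at a plasmon frequency. By~\eqref{eq:theta}, $\zeta'(p)\theta_p$ is a positive multiple of $-a$ in all cases. Hence, the considered $\omega$ satisfy
\begin{equation}\label{eq:angle}
 |\delta|\simeq|\omega-p|,\qquad|\arg(-\delta/a)|\ge\vartheta/2 .
\end{equation}
Since $F(\omega)$ is Fredholm of index zero, it suffices to prove $\|F(\omega)x\|\ge c|\delta|\|x\|$.

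If this fails, then there are $\omega_n\to p$ satisfying~\eqref{eq:angle} and $x_n\ne0$ such that $\|F(\omega_n)x_n\|=o(|\delta_n|\|x_n\|)$. We normalize
\begin{equation}\label{eq:normal}
 q_n+|\delta_n|\|x_n\|^2=1,\qquad q_n:=\|Jx_n\|^2+(|N_p|x_n,x_n).
\end{equation}
Then $\delta_nx_n\to0$, $F(\omega_n)x_n\to0$, and $(F(\omega_n)x_n,x_n)\to0$. After passing to a subsequence, we have $Jx_n\wconv g$ and $|N_p|^{1/2}x_n\wconv\hat g$.

In a first step, we show that $g=0$. Since $J^*$ is compact and $W$ is continuous at $s_0$, the definition of $F$ yields the strong convergence
\begin{equation}\label{eq:strong}
 N_px_n\to J^*W(s_0)g .
\end{equation}
With $U:=\operatorname{sgn}N_p$, we conclude that $|N_p|^{1/2}U\hat g=J^*W(s_0)g$. Testing this equation with $x_n$ and passing to the limit, we obtain
\[
 (U\hat g,\hat g)=(W(s_0)g,g).
\]
If $s_0\notin\R$, then the imaginary part of this identity reads $0=\imag s_0\,\|\cA_\perp(\cA_\perp-s_0)^{-1}g\|^2$, and so $g=0$. Otherwise, $s_0<0$ and $p$ is a pole. In this case, $U\ge0$ and $W(s_0)$ is negative definite, which again gives $g=0$.

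Thus, $Jx_n\wconv0$ and, by~\eqref{eq:strong}, $N_px_n\to0$. The operator $W(s_0)-s_0=s_0^2(\cA_\perp-s_0)^{-1}$ is compact. Therefore, $(F(\omega_n)x_n,x_n)\to0$ turns into
\begin{equation}\label{eq:balance}
 (N_px_n,x_n)-s_0\|Jx_n\|^2-\delta_n\|x_n\|^2\to0 .
\end{equation}

In a second step, we show that
\begin{equation}\label{eq:claim}
 (N_px_n,x_n)-s_0\|Jx_n\|^2=-aq_n+o(1).
\end{equation}
If $p$ is a pole, then $(|N_p|x_n,x_n)\le C\|N_px_n\|^2\to0$, because $0$ is isolated in $\spec N$. This proves~\eqref{eq:claim} with $a=s_0$.

If $p$ is a plasmon frequency, then $N_p=N_0$ equals $\mp\frac12$ on $X_0$ and $X_1$. Hence, the components of $x_n$ in these two spaces tend to zero, and it suffices to prove~\eqref{eq:claim} for $x_n=\nabla\varphi_n\in X_\Gamma$. By Lemma~\ref{lem:N}(i), the convergence $Jx_n\wconv0$ means that $\varphi_n\wconv0$ in $H^{-1/2}(\Gamma)$. In the setting (TE), this implies $|x_n|_{-3/2}\to0$. Lemma~\ref{lem:N}(ii) then gives $(|N_0|x_n,x_n)\to0$ and thus~\eqref{eq:claim} with $a=s_0$.

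In the setting (3D), Lemma~\ref{lem:N}(iii) shows that $\varphi_n$ is bounded in $L^2(\Gamma)$. Hence, $|x_n|_{-1/2}\to0$ and $Jx_n\to0$. The same inequality shows that $(N_0x,x)\le0$ on a subspace of finite codimension in $X_\Gamma$. As a result, $N_0$ has only finitely many positive eigenvalues, and its positive part satisfies $(N_0^+x_n,x_n)\le C\|N_0x_n\|^2\to0$. This means $(N_0x_n,x_n)=-(|N_0|x_n,x_n)+o(1)$, which proves~\eqref{eq:claim} with $a=1$.

Finally, \eqref{eq:balance} and~\eqref{eq:claim} imply $aq_n+\delta_n\|x_n\|^2\to0$. By~\eqref{eq:angle}, the modulus of this number is at least $c_\vartheta(q_n+|\delta_n|\|x_n\|^2)$. This contradicts~\eqref{eq:normal}.
\end{proof}

\begin{lemma}\label{lem:verify}
Given Assumptions~\ref{ass:geo} and~\ref{ass:mat}, the operator $S=\bI^{-1}\bA$ satisfies Assumption~\ref{ass:abstract} with the directions~\eqref{eq:theta}.
\end{lemma}
\begin{proof}
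The operator $S$ is a bounded perturbation of the self-adjoint operator $[u;h;x]\mapsto[\alpha^{-1}\cC^*h;\cC u;0]$. This shows that $S$ is closed and satisfies (A3). Property (A2) follows from Lemma~\ref{lem:sector} together with~\eqref{eq:woodbury} and~\eqref{eq:schur}, where the last formula contributes at most two further factors $(p-\omega)^{-1}$.

\emph{Property} (A1). With respect to $X=X_1\oplus X_1^\perp$ we have $F=(1-\zeta)\oplus F_1$. Consider the connected set $\C\setminus\Sigma$, from which we remove the origin if $c_0\ne0$. There, $1/\zeta$ is holomorphic and $N/\zeta-I$ is Fredholm on $X_1^\perp$. The function $J^*W(s)J$ is meromorphic and compact with principal parts of finite rank. Since $F_1/\zeta$ is invertible at some point by Lemma~\ref{lem:sector}, it has a meromorphic inverse by Lemma~\ref{lem:fredholm}. Hence, $F^{-1}$ is meromorphic on this set.

If $c_0\ne0$, then $|\zeta|\simeq|\omega|$ and $\|W(s)\|=\cO(|\omega|^2)$ near the origin. As $0$ is isolated in $\spec N$, a Neumann series gives $\|F(\omega)^{-1}\|\le C/|\omega|$ for small $\omega\ne0$. Thus, $F^{-1}$ is meromorphic on $\C\setminus\Sigma$ in all cases. By~\eqref{eq:woodbury} and~\eqref{eq:schur}, so is the resolvent of $S$.

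\emph{The set $\Sigma$ contains no eigenvalue.} Let $Sz=pz$. If $p=p_m$, then $\chi u=0$, $x_l=0$ for $l\ne m$, and $h=\cC u/p$. Testing the first row with $u$ gives $\|\cC u\|^2=\alpha_1p^2\|u\|^2$. Since $p\notin\R$, we get $u=0$, then $h=0$, and finally $x_m=0$. If $p$ is a plasmon frequency and $z\neq0$, then~\eqref{eq:nontrivial} implies
\[
 \|\cC u\|^2=\alpha_1p^2\big(\|(1-\chi)u\|^2-\|\chi u\|^2\big).
\]
Since $p^2\notin\R$, we conclude $\cC u=0$. This yields $p^2\eps(p)u=0$, which contradicts $u\ne0$.

\emph{The set $\Sigma$ belongs to the spectrum.} At a plasmon frequency, $F(p)$ is not Fredholm, because it differs from $N_0$ by a compact operator and $\dim X_\Gamma=\infty$. For $p=p_m$, we choose an orthonormal sequence $y_n$ in $X_0$ and set $h_n:=p_mc_m\cC\cA_\perp^{-1}y_n$. Then $\cC^*h_n=p_mc_my_n$ and $\|h_n\|=|p_mc_m|\|Jy_n\|\to0$. Let $z_n$ have the components $h=h_n$ and $x_m=y_n$, all others being zero. Then $\|z_n\|\ge1$ and $(\bA-p\bI)z_n=[0;-ph_n;0]\to0$.

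\emph{Property} (A4). We fix $\tau\in i\R$ with $|\tau|$ large and $\eps_2(\tau)\ne\alpha_1$, such that~\eqref{eq:schur} and~\eqref{eq:woodbury} apply. Let $\mathfrak A$ be the algebra of operators on $\cE$ generated by $I$, $P$, $\chi$, and $\fS$. Every product of the projections $P$ and $\chi$ which contains $\chi$ has the form $A_1\chi(\chi P\chi)^nA_2$ with $A_1,A_2\in\{I,P\}$ and $n\geq0$. Since $N(N-\frac12)(N-1)\in\fS$, the quotient $\mathfrak A/\fS$ has finite dimension. In particular, the inverse of an invertible operator in $\mathfrak A$ is a polynomial in this operator modulo $\fS$ and thus belongs to $\mathfrak A$.

We apply this to $F(\tau)$, extended by the identity on $X^\perp$. Moreover, the operators
\[
 G(s)+P/s,\qquad\cC G(s),\qquad G(s)\cC^*,\qquad\cC G(s)\cC^*-I
\]
belong to $\fS$, where the last two act on $\cM$. By~\eqref{eq:woodbury}, we obtain $\cT(\tau)^{-1}|_\cE\in\mathfrak A$, whereas $\cC\cT(\tau)^{-1}$, $\cT(\tau)^{-1}\cC^*$, and $\cC\cT(\tau)^{-1}\cC^*-I$ belong to $\fS$. Now~\eqref{eq:schur} shows that all blocks of $R(\tau)=(\bA-\tau\bI)^{-1}\bI$ which involve $\cM$ belong to $\fS$, and that all other blocks belong to $\mathfrak A$. The same then holds for $R(\tau)^n$, $n\ge1$. Hence, these powers are linearly dependent modulo $\fS$, which is (A4).
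\end{proof}

\subsection{Convergence of the inverse power method}
We are now in the position to state the main result. It concerns the iteration~\eqref{eq:iter} for $S=\bI^{-1}\bA$, i.e., $(\bA-\sigma\bI)w^j=\bI z^{j-1}$, with iterates $z^j=[u^j;h^j;x^j]$.

\begin{theorem}\label{thm:main}
Consider one of the settings {\rm(TM)}, {\rm(TE)}, {\rm(3D)} with Assumptions~\ref{ass:geo} and~\ref{ass:mat}. Let the directions $\theta_p$ be given by~\eqref{eq:theta}, and let $\sigma$ be a separating shift.
\begin{itemize}
\item[(a)] If $\real((\sigma-p)\overline{\theta_p})>0$ for all $p\in\Sigma$, then the whole sequence $(z^j)$ converges in $\cV$ for every normalized $z^0\in\cH$. In particular,
\[
 u^j\to u^\star\ne0\ \text{ in }V,\qquad\omega^j\to\omega^\star\notin\Sigma,\qquad\cT(\omega^\star)u^\star=0 .
\]
The limit $\omega^\star$ is the eigenvalue closest to $\sigma$ with $\Pi_{\omega^\star}z^0\ne0$. If $\Pi_{\omega^\star}z^0$ is an eigenvector, then the convergence is linear with the exact asymptotic factor $\kappa<1$ of Theorem~\ref{thm:abstract}. Otherwise, the errors are $\cO(1/j)$.
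\item[(b)] If $\real((\sigma-p)\overline{\theta_p})<0$ for some $p\in\Sigma$, then there is a starting vector in $\cV$ for which the iterates tend weakly to zero.
\end{itemize}
Thus, for almost every $\sigma\in\C$, the method converges from every normalized starting vector if and only if $\sigma$ is admissible.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:verify}, we may apply Theorem~\ref{thm:abstract}. The graph norm of $S$ controls the $V$-norm of the first component, and~\eqref{eq:nontrivial} identifies the limit as a non-trivial solution of~\eqref{eq:evp}. The shifts covered by neither (a) nor (b) lie on countably many lines.
\end{proof}

\begin{remark}
In the settings (TE) and (3D), problem~\eqref{eq:evp} has curl-free solutions at $\omega=0$ and at the zeros of $\eps_2$, and these are possible limits. If $c_0=0$ and $\eps_2(0)>0$, then Gauss's law $P(\alpha u+\sum_mc_mx_m)=0$ for the starting vector excludes $\omega^\star=0$. Indeed, the iteration preserves this law, since $P\cC^*=0$ and $\sigma\ne0$. A limit with $\omega^\star=0$ would then satisfy $u^\star\in\ker\cC$ and $P\eps(0)u^\star=0$, and hence $u^\star=0$.
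\end{remark}

\section{Examples}\label{sect:examples}
In this final section, we determine admissible shifts for the Drude-Lorentz model~\eqref{eq:DL}. We assume $\xi_\ell^2>0$, $\eta_\ell\ge0$, and $0<\gamma_\ell\ne2\eta_\ell$, and that different terms have no common non-zero pole. For $0<\gamma<2\eta$, we define
\[
 \mathcal W(\eta,\gamma):=\Big\{\sigma\in\C\ \Big|\ \eta^2+\gamma\imag\sigma>\frac{|\eta^2-\gamma^2/2|}{\sqrt{\eta^2-\gamma^2/4}}\,|\real\sigma|\Big\}.
\]
This set is an open neighborhood of the ray $i[0,\infty)$.

\begin{example}[TM mode]
A term with $\gamma<2\eta$ has the poles $p=\pm\sqrt{\eta^2-\gamma^2/4}-i\gamma/2$ with the coefficients $c=\xi^2/(2\real p)$. Thus,
\[
 \real\big((\sigma-p)\overline{\theta_p}\big)=\frac{\xi^2}2\Big(\eta^2+\gamma\imag\sigma-\frac{\eta^2-\gamma^2/2}{\real p}\real\sigma\Big),
\]
and the two poles together require $\sigma\in\mathcal W(\eta,\gamma)$. For a Drude term, i.e., $\eta=0$, we have $p=-i\gamma$ and $\theta_p=i\gamma\xi^2$, which requires $\imag\sigma>-\gamma$. If all terms are of these two types, then the method converges globally for almost every shift in a neighborhood of $i[0,\infty)$.
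\end{example}

\begin{example}[Overdamping]
For $\gamma>2\eta>0$, the poles are $-it_\pm$ with $t_\pm=\gamma/2\pm\sqrt{\gamma^2/4-\eta^2}>0$. The direction $\theta_p$ is a positive multiple of $\pm i$ at $p=-it_\pm$. Hence, admissible shifts have to satisfy $-t_+<\imag\sigma<-t_-$. A single overdamped term therefore destroys the global convergence for almost every shift in the upper half-plane.
\end{example}

\begin{example}[TE mode and three dimensions]
For one term with $\gamma<2\eta$, the plasmon frequencies are $p=\pm\sqrt{\tilde\eta^2-\gamma^2/4}-i\gamma/2$ with $\tilde\eta^2:=\eta^2+\xi^2/(\alpha_1+\alpha_2)$. The derivative $\eps_2'(p)$ is a positive multiple of $\real p$, such that Assumption~\ref{ass:mat} holds. The admissible shifts form the set $\mathcal W(\eta,\gamma)\cap\mathcal W(\tilde\eta,\gamma)$ in the setting (TE). In the setting (3D), they form the part of $\mathcal W(\eta,\gamma)$ with $|\real\sigma|^2<\tilde\eta^2-\gamma^2/4$.

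Now consider several terms with distinct $\eta_\ell>0$. Without damping, there are $2L$ simple real plasmon frequencies. They satisfy $p\,\eps_2'(p)>0$, which is~\eqref{eq:admissible} for $\sigma=0$ in both settings. These frequencies depend continuously on the $\gamma_\ell$. For $\gamma_\ell>0$ they leave the real axis, since then $\imag\eps_2\ne0$ on $\R\setminus\{0\}$. Thus, for sufficiently weak damping, Assumption~\ref{ass:mat} holds and all shifts near the origin are admissible.
\end{example}

\section{Conclusion}
We have analyzed the inverse power method for linearized photonic crystal problems without any closeness assumption on the starting vector. For lossless TM modes and a minimal linearization, the whole sequence converges linearly in the energy norm to a non-trivial eigenfunction. For dissipative materials satisfying Assumptions~\ref{ass:geo} and~\ref{ass:mat}, finitely many explicit inequalities decide, for almost every shift, whether the method converges globally.

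The results concern the exact iteration on operator level. Discretization errors, multiple poles, and the case $\kk=0$ with dissipation are not treated here. For vector-valued fields, the same applies to undamped resonances, interfaces with corners, and non-convex inclusions in three dimensions.

\begin{thebibliography}{GPPS14}
\bibitem[AF19]{AF19} R.~Altmann and M.~Froidevaux. PDE eigenvalue iterations with applications in two-dimensional photonic crystals. arXiv:1905.01066, 2019.
\bibitem[CDS12]{CDS12} M.~Costabel, E.~Darrigrand, and H.~Sakly. The essential spectrum of the volume integral operator in electromagnetic scattering by a homogeneous body. {\em C. R. Math. Acad. Sci. Paris}, 350:193--197, 2012.
\bibitem[DS63]{DS63} N.~Dunford and J.~T. Schwartz. {\em Linear Operators, Part II}. Interscience, 1963.
\bibitem[Edw93]{Edw93} J.~Edward. An inverse spectral result for the Neumann operator on planar domains. {\em J. Funct. Anal.}, 111:312--322, 1993.
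\bibitem[EKE12]{EKE12} C.~Effenberger, D.~Kressner, and C.~Engstr\"om. Linearization techniques for band structure calculations in absorbing photonic crystals. {\em Internat. J. Numer. Methods Engrg.}, 89:180--191, 2012.
\bibitem[ELT17]{ELT17} C.~Engstr\"om, H.~Langer, and C.~Tretter. Rational eigenvalue problems and applications to photonic crystals. {\em J. Math. Anal. Appl.}, 445:240--279, 2017. arXiv:1507.06381.
\bibitem[ESL95]{ESL95} M.~A. Erickson, R.~S. Smith, and A.~J. Laub. Power methods for calculating eigenvalues and eigenvectors of spectral operators on Hilbert spaces. {\em Internat. J. Control}, 62:1117--1128, 1995.
\bibitem[ET18]{ET18} C.~Engstr\"om and A.~Torshage. Accumulation of complex eigenvalues of a class of analytic operator functions. {\em J. Funct. Anal.}, 275:442--477, 2018. arXiv:1709.01462.
\bibitem[FM22]{FM22} F.~Ferraresso and M.~Marletta. Spectral properties of the inhomogeneous Drude-Lorentz model with dissipation. arXiv:2206.07644, 2022.
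\bibitem[FP84]{FP84} M.~J. Friedman and J.~E. Pasciak. Spectral properties for the magnetization integral operator. {\em Math. Comp.}, 43:447--453, 1984.
\bibitem[GPPS14]{GPPS14} A.~Girouard, L.~Parnovski, I.~Polterovich, and D.~A. Sher. The Steklov spectrum of surfaces: asymptotics and invariants. {\em Math. Proc. Cambridge Philos. Soc.}, 157:379--389, 2014.
\bibitem[GR86]{GR86} V.~Girault and P.-A. Raviart. {\em Finite Element Methods for Navier-Stokes Equations}. Springer, 1986.
\bibitem[GS71]{GS71} I.~C. Gohberg and E.~I. Sigal. An operator generalization of the logarithmic residue theorem and the theorem of Rouch\'e. {\em Math. USSR Sb.}, 13:603--625, 1971.
\bibitem[JX26]{JX26} C.~Jin and H.~Xie. Kernel compensation and quasi-Newton iteration for nonlinear non-Hermitian eigenproblems in photonic crystals. arXiv:2611.25791, 2026.
\bibitem[Kuc01]{Kuc01} P.~Kuchment. The mathematics of photonic crystals. In {\em Mathematical Modeling in Optical Science}, pages 207--272. SIAM, 2001.
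\bibitem[LU89]{LU89} J.~M. Lee and G.~Uhlmann. Determining anisotropic real-analytic conductivities by boundary measurements. {\em Comm. Pure Appl. Math.}, 42:1097--1112, 1989.
\bibitem[Mar88]{Mar88} A.~S. Markus. {\em Introduction to the Spectral Theory of Polynomial Operator Pencils}. AMS, 1988.
\bibitem[MR20]{MR20} Y.~Miyanishi and G.~Rozenblum. Eigenvalues of the Neumann--Poincar\'e operator in dimension 3: Weyl's law and geometry. {\em St. Petersburg Math. J.}, 31:371--386, 2020.
\bibitem[RF10]{RF10} A.~Raman and S.~Fan. Photonic band structure of dispersive metamaterials formulated as a Hermitian eigenvalue problem. {\em Phys. Rev. Lett.}, 104:087401, 2010.
\bibitem[RSZ11]{RSZ11} T.~Rohwedder, R.~Schneider, and A.~Zeiser. Perturbed preconditioned inverse iteration for operator eigenvalue problems with applications to adaptive wavelet discretization. {\em Adv. Comput. Math.}, 34:43--66, 2011.
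\bibitem[SB11]{SB11} Y.~Su and Z.~Bai. Solving rational eigenvalue problems via linearization. {\em SIAM J. Matrix Anal. Appl.}, 32:201--216, 2011.
\bibitem[Tay96]{Tay96} M.~E. Taylor. {\em Partial Differential Equations II}. Springer, 1996.
\bibitem[Tit39]{Tit39} E.~C. Titchmarsh. {\em The Theory of Functions}. Oxford University Press, second edition, 1939.
\bibitem[Yse16]{Yse16} H.~Yserentant. A note on approximate inverse iteration. arXiv:1611.04141, 2016.
\end{thebibliography}

\end{document}
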